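\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\I}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}

\title{A Short Proof of Quantum Circuit Compression\\ for Free-Fermion Spin Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth of a Trotter circuit grows with the simulated time. Camps et al.\ showed that
this growth can be removed for nearest-neighbor gates that admit fusion and turnover
operations. In particular, a Trotter circuit for a Kitaev, XY, transverse-field Ising or
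transverse-field XY (TFXY) model on an open chain of $N$ spins equals a circuit of depth
$O(N)$. We give a short, self-contained proof of this theorem, with the same circuit shapes
and gate counts, and with cost $O(N^3+n_tN^2)$ in exact arithmetic for $n_t$ time-steps.
One induction shows that every circuit shape in a certain family absorbs further gates.
The square circuits belong to this family. The TFXY square is obtained by regrouping
another member, made of ordinary Pauli rotations. The TFXY turnover, which is the hardest
step of the original argument, is therefore not needed and follows as a corollary.
Euler angles for $\SU(2)$ are the only analytic ingredient.
\end{abstract}

\section{Introduction}\label{sec:intro}

Simulating the dynamics of spin systems is a natural task for a quantum computer, but on
noisy hardware the circuits must be shallow. Product formulas give circuits of a simple
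shape whose depth is proportional to the number of time-steps. For several free-fermion
chains, Bassman et al.~\cite{Bassman} conjectured that a depth proportional to the number
of spins suffices for all times. Camps et al.~\cite{Camps} and K\"okc\"u et
al.~\cite{Kokcu} proved this with an efficient algorithm, based on the fusion and turnover
operations of core-chasing eigenvalue methods~\cite{Aurentz}.

Their argument has three parts. A triangle circuit absorbs any further gate. A triangle
can be converted to a square. Finally, the gates of each model admit fusion and turnover.
For single Pauli rotations the last part is Euler's decomposition of $\SU(2)$. For the
six-parameter gates of the transverse-field XY (TFXY) model it is the main difficulty.
The TFXY turnover is derived in~\cite{Kokcu} from a Cartan decomposition of a
15-dimensional Lie algebra. It is computed in~\cite{Camps} from four coupled matrix
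decompositions, as an alternative to a sequence of 32 Euler turnovers.

In this paper we replace the first two parts by one induction and remove the TFXY turnover
from the proof. Take one cascade of gates of each length $1,\dots,n$, and arrange the
cascades so that the lengths first rise and then fall. The induction shows that the result
absorbs every gate, \emph{whichever lengths are placed on the rising side}. With none on
the rising side we get a triangle. With every second length we get a square. If the
lengths of Pauli cascades are assigned to the two sides two at a time, we get the TFXY
square, merely by commuting gates.

Section~\ref{sec:problem} states the theorems and compares the proof with earlier ones.
Section~\ref{sec:props} contains two computations in $\SU(2)$, and
section~\ref{sec:compress} contains the induction and the resulting algorithm. The spin
models are treated in sections~\ref{sec:KXY} and~\ref{sec:transverse}, and
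section~\ref{sec:concl} concludes.

\section{Problem statement and preliminary results}\label{sec:problem}

We write circuits as matrix products, so later gates stand on the left. For sets of
matrices, $AB=\{ab: a\in A,\ b\in B\}$, and an empty product is $\{\id\}$. Indices in a
product increase from left to right unless stated otherwise. All identities are exact,
including the global phase. Operation counts assume exact real arithmetic, with elementary
functions at unit cost.

\subsection{Gate families and square circuits}

\begin{definition}\label{def:family}
A \emph{gate family} is a sequence $G_1,\dots,G_n$ of sets of unitary matrices with the
following properties:
\begin{itemize}
\item[(C)] \emph{commutation}: $gh=hg$ for $g\in G_i$, $h\in G_j$ and $|i-j|\ge2$;
\item[(F)] \emph{fusion}: $G_iG_i\subseteq G_i$;
\item[(T)] \emph{turnover}: $G_iG_{i+1}G_i=G_{i+1}G_iG_{i+1}$ for $i<n$.
\end{itemize}
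A \emph{gate} is an element of some $G_i$, and a \emph{circuit} is a product of gates. The
\emph{layers} are $L_t=\prod_{i\equiv t\ (\mathrm{mod}\ 2)}G_i$, and the two
\emph{squares} are
\[
S=L_sL_{s+1}\cdots L_{s+n},\qquad s\in\{0,1\}.
\]
\end{definition}

For nearest-neighbor two-spin gates on $N$ spins we have $n=N-1$. A square then has $N$
layers and $N(N-1)/2$ gates. The general compression theorem
of~\cite[section 5]{Camps} reads as follows.

\begin{theorem}\label{thm:general}
Let $S$ be either square of a gate family $G_1,\dots,G_n$. If $U\in S$ and
$g_1,\dots,g_m$ are gates, then $g_m\cdots g_1U\in S$. Its gates are obtained from those
of $U$ with $m$ fusions and at most $m(n-1)+(n^3-n)/3$ turnovers. In particular, if every
$G_i$ contains $\id$, then every circuit lies in $S$.
\end{theorem}

\subsection{Spin Hamiltonians}

Let $\sigma_i^\alpha$, with $\alpha\in\{x,y,z\}$, be a Pauli matrix acting on spin $i$ of
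an open chain of $N\ge2$ spins. Put
$R^\alpha(\theta)=e^{-\I\theta\sigma^\alpha/2}$ and
$R^{\alpha\alpha}(\theta)=e^{-\I\theta\,\sigma^\alpha\otimes\sigma^\alpha/2}$.
Each model below is a real linear combination of the listed terms, with coefficients that
may depend on site and time. Here $\alpha\ne\beta$ and $\alpha_i\neq\alpha_{i+1}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Model & Terms\\
\hline
Kitaev chain & $\sigma_i^{\alpha_i}\sigma_{i+1}^{\alpha_i}$\\
XY & $\sigma_i^\alpha\sigma_{i+1}^\alpha,\ \ \sigma_i^\beta\sigma_{i+1}^\beta$\\
Transverse-field Ising (TFIM) & $\sigma_i^\alpha\sigma_{i+1}^\alpha,\ \ \sigma_i^\beta$\\
TFXY & $\sigma_i^x\sigma_{i+1}^x,\ \ \sigma_i^y\sigma_{i+1}^y,\ \ \sigma_i^z$\\
\hline
\end{tabular}
\end{center}
A \emph{time-step} is a product, in any order, of $O(N)$ rotations $e^{-\I\theta P/2}$,
each generated by a term $P$ of the model. A \emph{Trotter circuit} is a product of $n_t$
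time-steps. A \emph{TFXY gate} is a two-spin gate of the form
\begin{equation}\label{eq:TFXY}
\bigl(R^z(\theta_5)\otimes R^z(\theta_6)\bigr)\,
R^{xx}(\theta_3)R^{yy}(\theta_4)\,
\bigl(R^z(\theta_1)\otimes R^z(\theta_2)\bigr).
\end{equation}

\begin{theorem}\label{thm:models}
Every Trotter circuit for one of these models equals a square circuit of the following
kind.
\begin{enumerate}
\item[(i)] Kitaev and XY: $N$ layers with $N(N-1)/2$ gates in total, of the form
$R^{\alpha_i\alpha_i}$ and $R^{\alpha\alpha}R^{\beta\beta}$, respectively.
\item[(ii)] TFIM: $2N$ layers of commuting gates, with $N^2$ rotations $R^\beta$ and
$N(N-1)$ rotations $R^{\alpha\alpha}$ in total.
\item[(iii)] TFXY: $N$ layers with $N(N-1)/2$ TFXY gates in total.
\end{enumerate}
The square can be computed in $O(N^3+n_tN^2)$ operations. If all $n_t\ge2$ time-steps are
equal, it can also be computed in $O(N^3\log n_t)$ operations.
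\end{theorem}

The TFXZ and TFYZ models follow by permuting the axes cyclically, which is a change of
basis on each spin. The classical Ising model of~\cite[section 4]{Camps} needs no
argument, because its terms commute and one can add up the angles of each term.

For equal time-steps, section~5.2 of~\cite{Camps} quotes the bound $O(N^2\log n_t)$.
However, each doubling in its algorithm merges two triangles, which takes $\Theta(N^3)$
turnovers. The bound above is the cost of that algorithm, and it agrees
with~\cite[Corollary 4]{Kokcu}. Backward stability is an experimental observation
in~\cite{Camps}, and we do not address it.

\subsection{Related work}

The closest proof is that of K\"okc\"u et al.~\cite{Kokcu}, the companion paper
of~\cite{Camps}. Our Lemma~\ref{lem:slide} is their Lemma~1. The two moves in our
induction, passing a gate and passing a cascade through a longer cascade, are those used
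in their Theorems~1 and~2. The block form of a TFXY gate in Lemma~\ref{lem:group} is
from~\cite[section 8.3]{Camps}. The idea of compressing TFIM rotations and then regrouping
them into TFXY gates appears, in diagrams, in~\cite[eq.~(13) and Fig.~2]{Kokcu2}. What we
add is the induction for an arbitrary arrangement of cascades, and the choice of
arrangement that regroups directly into the TFXY square. We have not found these in the
literature.

Other proofs use the Jordan--Wigner transformation, which maps a circuit to a matrix in
$\SO(2N)$~\cite{Jozsa}. Morral-Yepes et al.~\cite{Morral} and Langer et al.~\cite{Langer}
obtain the TFXY turnover by factoring a $6\times6$ orthogonal matrix and then restoring a
phase. Braccia et al.~\cite{Braccia} obtain the TFIM square, up to a sign, from Hurwitz's
factorization followed by turnovers. Zhao~\cite[section 6.3.3]{Zhao} factors the
orthogonal matrix into $4\times4$ blocks. For factoring a matrix into a square pattern,
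the standard method is the two-sided elimination of Clements et al.~\cite{Clements}, and
our two-sided arrangement of cascades is modeled on it. These routes require the fermionic
representation, an elimination scheme and a way back to the spins. They also do not give
Theorem~\ref{thm:general}, whose gates need not be fermionic.

Finally, (C), (F) and (T) are essentially the relations of the $0$-Hecke monoid of the
symmetric group. The existence part of Theorem~\ref{thm:general} can therefore be derived
from the Matsumoto--Tits word theorem~\cite[section 3.3]{BB} and the correctness of
odd--even transposition sort~\cite[section 5.3.4]{Knuth}. We use neither. No result cited
in this section is assumed below.

\section{Elementary properties and results}\label{sec:props}

For a Hermitian matrix $P$ with $P^2=\id$, let
$E(P)=\{e^{-\I\theta P/2}:\theta\in\mathbb{R}\}$. The first lemma is Euler's
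decomposition, with its usual quaternion proof.

\begin{lemma}\label{lem:euler}
If $P$ and $Q$ are Hermitian, $P^2=Q^2=\id$ and $PQ=-QP$, then
\[
E(P)E(Q)E(P)=E(Q)E(P)E(Q).
\]
For $P=\sigma^z$ and $Q=\sigma^x$, this set is $\SU(2)$.
\end{lemma}

\begin{proof}
Put $u=-\I P$ and $v=-\I Q$. Then $u^2=v^2=-\id$ and $vu=-uv$, so
\[
e^{au}e^{bv}e^{cu}=\cos b\;e^{(a+c)u}+\sin b\;e^{(a-c)u}\,v .
\]
Using polar coordinates for $(x_0,x_1)$ and for $(x_2,x_3)$, we see that these products
are exactly the matrices $x_0\id+x_1u+x_2v+x_3uv$ with $x$ a unit vector in
$\mathbb{R}^4$. This set is unchanged when $u$ and $v$ are exchanged. For $P=\sigma^z$ and
$Q=\sigma^x$ we have $uv=-\I\sigma^y$, and the set is $\SU(2)$.
\end{proof}

\begin{lemma}\label{lem:group}
The TFXY gates form a group.
\end{lemma}

\begin{proof}
The matrices $\sigma^z\otimes\id$, $\id\otimes\sigma^z$, $\sigma^x\otimes\sigma^x$,
$\sigma^y\otimes\sigma^y$ act as $\sigma^z,\sigma^z,\sigma^x,-\sigma^x$ on the span of
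$|00\rangle,|11\rangle$. They act as $\sigma^z,-\sigma^z,\sigma^x,\sigma^x$ on the span of
$|01\rangle,|10\rangle$. Hence \eqref{eq:TFXY} equals
\[
R^z(\theta_5+\theta_6)R^x(\theta_3-\theta_4)R^z(\theta_1+\theta_2)\ \oplus\
R^z(\theta_5-\theta_6)R^x(\theta_3+\theta_4)R^z(\theta_1-\theta_2).
\]
The six arguments can be chosen independently. By Lemma~\ref{lem:euler}, the TFXY gates
are all the matrices $A\oplus B$ with $A,B\in\SU(2)$.
\end{proof}

In both proofs the angles are found by conversion to polar coordinates, which takes $O(1)$
operations.

\section{Compression with fusion and turnover operations}\label{sec:compress}

Fix a gate family $G_1,\dots,G_n$. A \emph{cascade} is a set
$C_{a,b}=G_aG_{a+1}\cdots G_b$. We call $C_{1,\ell}$ the \emph{top} cascade of length
$\ell$, and $C_{n-\ell+1,n}$ the \emph{bottom} cascade of length $\ell$.

\begin{lemma}\label{lem:slide}
For $1\le i<n$ we have $G_{i+1}C_{1,n}=C_{1,n}G_i$, and either direction takes one
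turnover.
\end{lemma}

\begin{proof}
By (C), the left side is $C_{1,i-1}(G_{i+1}G_iG_{i+1})C_{i+2,n}$ and the right side is
$C_{1,i-1}(G_iG_{i+1}G_i)C_{i+2,n}$. Apply (T).
\end{proof}

\subsection{Peak circuits}

\begin{definition}
For $I\subseteq\{1,\dots,n\}$, the \emph{peak} $M_n(I)$ is the product of the bottom
cascades with lengths in $I$, in increasing order, followed by the top cascades with the
remaining lengths in $\{1,\dots,n\}$, in decreasing order:
\[
M_n(I)=\prod_{\substack{\ell\in I\\ \text{increasing}}}C_{n-\ell+1,n}\
\prod_{\substack{\ell\notin I\\ \text{decreasing}}}C_{1,\ell}.
\]
\end{definition}

A peak has $n(n+1)/2$ gates. Its longest cascade is $C_{1,n}$, whether or not $n\in I$.

\begin{proposition}\label{prop:absorb}
For every $I$ and every $1\le i\le n$, we have $G_iM_n(I)\subseteq M_n(I)$. In particular,
if every $G_i$ contains $\id$, then every circuit lies in $M_n(I)$.
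\end{proposition}

\begin{proof}
We use induction on $n$. For $n=0$ there is nothing to prove. The gates to the left of
$C_{1,n}$ all have index at least $2$. Move them through $C_{1,n}$ by
Lemma~\ref{lem:slide}. Their indices drop by one, so they become bottom cascades of the
family $G_1,\dots,G_{n-1}$. Thus
\begin{equation}\label{eq:peel}
M_n(I)=C_{1,n}\,M',\qquad M'=M_{n-1}(I\setminus\{n\}).
\end{equation}
Now $G_1C_{1,n}M'\subseteq C_{1,n}M'$ by (F). For $i\geq 2$, Lemma~\ref{lem:slide} and the
induction hypothesis give
\[
G_iC_{1,n}M'=C_{1,n}G_{i-1}M'\subseteq C_{1,n}M'.\qedhere
\]
\end{proof}

\subsection{Square circuits}

A square becomes a peak when it is read along its diagonals. For example, if $n=3$, then
$(G_1G_3)(G_2)(G_1G_3)(G_2)=(G_3)(G_1G_2G_3)(G_1G_2)$.

\begin{lemma}\label{lem:square}
If $G_1,\dots,G_n$ satisfy {\rm(C)}, then $L_s\cdots L_{s+n}=M_n(I)$ for $s\in\{0,1\}$,
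where $I=\{1\le\ell\le n:\ell\not\equiv n+s \pmod 2\}$. The two sides differ only by the
order of commuting gates.
\end{lemma}

\begin{proof}
Label the factor $G_i$ of $L_t$ by $(i,t)$. Sort the factors by the even number $d=t-i$,
breaking ties by $t$. If $t<t'$ and $|i-i'|\le1$, then $t-i\le t'-i'$. So the sorting only
exchanges factors that commute by (C). The factors with a given $d$ form the cascade from
$\max(1,s-d)$ to $\min(n,n+s-d)$. For $d=0$ this is $C_{1,n}$. For $d=-2,-4,\dots$ we get
the bottom cascades of lengths $n-s-1,\,n-s-3,\dots$, and for $d=2,4,\dots$ the top
cascades of lengths $n+s-2,\,n+s-4,\dots$.
\end{proof}

\subsection{Circuit compression algorithm}\label{sec:alg}

The proof of Proposition~\ref{prop:absorb} is constructive. Given $U\in M_n(I)$ and gates
$g_1,\dots,g_m$, it computes $g_m\cdots g_1U\in M_n(I)$ as follows.
\begin{enumerate}
\item Apply \eqref{eq:peel} repeatedly to write $U$ as an element of
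$C_{1,n}C_{1,n-1}\cdots C_{1,1}$. A bottom cascade of length $\ell$ passes through
$n-\ell$ cascades, so this takes at most $\sum_\ell\ell(n-\ell)=(n^3-n)/6$ turnovers.
\item Absorb $g_1,\dots,g_m$ in turn. A gate in $G_i$ passes through $i-1$ cascades,
arrives in $G_1$, and fuses with the first gate of the next cascade.
\item Reverse the moves of step 1 to return to the shape $M_n(I)$.
\end{enumerate}
The total is $m$ fusions and at most $m(n-1)+(n^3-n)/3$ turnovers. By
Lemma~\ref{lem:square}, this proves Theorem~\ref{thm:general}.

Suppose that every $G_i$ contains $\id$ and that a fusion or turnover costs $O(1)$.
Starting from $U=\id$, we compress $n_t$ time-steps of $O(n)$ gates each in
$O(n^3+n_tn^2)$ operations. Taking $m=n(n+1)/2$, we multiply two peaks in $O(n^3)$
operations. Repeated squaring therefore handles $n_t\geq2$ equal time-steps in
$O(n^3\log n_t)$ operations. We use these two bounds for all the models.

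\section{Kitaev chains and XY models}\label{sec:KXY}

Call a sequence $P_1,\dots,P_n$ of Hermitian matrices with $P_j^2=\id$ an
\emph{anticommuting chain} if $P_j$ and $P_k$ anticommute for $|j-k|=1$ and commute
otherwise. The groups $E(P_1),\dots,E(P_n)$ then form a gate family: (C) and (F) are
immediate, and (T) is Lemma~\ref{lem:euler}.

\begin{proof}[Proof of Theorem~\ref{thm:models}(i)]
The $N-1$ terms of a Kitaev chain form an anticommuting chain, so
Theorem~\ref{thm:general} applies.

For the XY model, let $P_i$ be the term with axis $\alpha$ on spins $i,i+1$ if $i$ is odd,
and the term with axis $\beta$ if $i$ is even. Let $P_i'$ be the other term on these
spins. Both sequences are Kitaev chains. Moreover, $P_i$ commutes with every $P_j'$. For
$j=i$ two signs cancel, for $|i-j|=1$ the axes agree, and otherwise the supports are
disjoint. So $G_i=E(P_i)E(P_i')$ satisfies (C), (F) and (T), one chain at a time, and
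Theorem~\ref{thm:general} applies again.
\end{proof}

\section{Transverse-field Ising and XY models}\label{sec:transverse}

In this section $n=2N-1$.

\subsection{TFIM model}

\begin{proof}[Proof of Theorem~\ref{thm:models}(ii)]
The terms $P_{2i-1}=\sigma_i^\beta$ and $P_{2i}=\sigma_i^\alpha\sigma_{i+1}^\alpha$ form
an anticommuting chain of length $n$. Apply Theorem~\ref{thm:general}. The square has $N$
layers of $N$ one-spin rotations and $N$ layers of $N-1$ two-spin rotations.
\end{proof}

\subsection{TFXY model}

Take the TFIM chain with $\alpha=x$ and $\beta=z$, and write $E_j=E(P_j)$. From now on,
$C_{a,b}$ and $M_n(\cdot)$ refer to the gate family $E_1,\dots,E_n$. Let $F_i$ be the
group of TFXY gates on spins $i,i+1$. It contains $E_{2i-1}$, $E_{2i}$ and $E_{2i+1}$.
Conversely, each element of $F_i$ is a product of ten rotations from these three sets,
because
\begin{equation}\label{eq:yy}
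R^{yy}(\theta)=WR^{xx}(\theta)W^*,\qquad W=R^z(\pi/2)\otimes R^z(\pi/2).
\end{equation}
The next lemma shows that one TFXY cascade holds two cascades of rotations.

\begin{lemma}\label{lem:zip}
For $1\le a\le b\le N-1$, we have
$C_{2a-1,2b+1}\,C_{2a-1,2b+1}\subseteq F_aF_{a+1}\cdots F_b$.
\end{lemma}

\begin{proof}
Write the left side as
\[
E_{2a-1}\prod_{i=a}^b(E_{2i}E_{2i+1})\ \prod_{i=a}^b(E_{2i-1}E_{2i})\ E_{2b+1}.
\]
By (C), the pair $E_{2i-1}E_{2i}$ commutes with $E_{2j}E_{2j+1}$ for $j>i$. We can thus
interleave the two products and obtain
\[
E_{2a-1}\prod_{i=a}^b(E_{2i}E_{2i+1}E_{2i-1}E_{2i})\ E_{2b+1}.
\]
The $i$th bracket lies in $F_i$, and the two outer factors lie in $F_a$ and $F_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}(iii)]
Let $S$ be either square of $F_1,\dots,F_{N-1}$. These groups satisfy (C), so by
Lemma~\ref{lem:square}, $S$ is a peak of TFXY cascades, with some set $I$ of bottom
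lengths. Apply Lemma~\ref{lem:zip} to the top and bottom TFXY cascades of length $k$,
setting one outer rotation to $\id$:
\[
F_1\cdots F_k\supseteq C_{1,2k+1}\,C_{1,2k},\qquad
F_{N-k}\cdots F_{N-1}\supseteq C_{n-2k+1,n}\,C_{n-2k,n}.
\]
So each TFXY cascade of length $k$ supplies cascades of rotations of lengths $2k$ and
$2k+1$, on the same side and in the order required by a peak. As $k$ runs from $1$ to
$N-1$, we get each of the lengths $2,\dots,n$ once. Length $1$ comes for free: if
$1\in I$, then $S$ begins with $F_{N-1}=E_nF_{N-1}$, and otherwise $S$ ends with
$F_1=F_1E_1$. Hence
\[
S\supseteq M_n(J),\qquad J=\{2k,\,2k+1:k\in I\}\cup\bigl(I\cap\{1\}\bigr).
\]
By \eqref{eq:yy} and Proposition~\ref{prop:absorb}, every Trotter circuit of the model,
and indeed every circuit of TFXY gates, lies in $M_n(J)$ and therefore in $S$.

To compute the square, run the algorithm of section~\ref{sec:alg} on the rotations with
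the shape $M_n(J)$. Then multiply the $O(1)$ rotations that belong to each TFXY gate, and
read off its six angles as in Lemma~\ref{lem:group}. This adds $O(N^2)$ operations.
\end{proof}

\begin{example}
Let $N=4$, and write $j$ for $E_j$. For the square $F_3\cdot F_1F_2F_3\cdot F_1F_2$ we have
$I=\{1,3\}$ and $J=\{1,2,3,6,7\}$, and
\begin{align*}
M_7(J)&=7\cdot67\cdot567\cdot234567\cdot1234567\cdot12345\cdot1234\\
&=\underbrace{(767567)}_{F_3}\ \underbrace{(2312)}_{F_1}\underbrace{(4534)}_{F_2}
\underbrace{(67567)}_{F_3}\ \underbrace{(12312)}_{F_1}\underbrace{(4534)}_{F_2}.
\end{align*}
\end{example}

The turnover of TFXY gates, on which the original proof rests, is the case $N=3$.

\begin{corollary}
The groups $F_1,\dots,F_{N-1}$ form a gate family, and a fusion or turnover takes $O(1)$
operations.
\end{corollary}

\begin{proof}
Only (T) remains. On three spins, the two squares are $F_1F_2F_1$ and $F_2F_1F_2$. By the
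proof above, each of them is the set of all circuits of TFXY gates, and a circuit of three
gates is brought to either form in $O(1)$ operations.
\end{proof}

\section{Conclusions}\label{sec:concl}

We proved the compression theorem of Camps et al.\ for every gate family with fusion and
turnover, and for the Kitaev, XY, TFIM and TFXY models on open chains. The proof rests on
one induction, Proposition~\ref{prop:absorb}, and on Euler angles. The freedom to place
each cascade on either side of the peak yields the triangle, both squares and the TFXY
square from that single statement. No Cartan decomposition beyond $\SU(2)$, no
Jordan--Wigner transformation and no turnover of TFXY gates is required.

\end{document}
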